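\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the trade-off between gain and settling time in scalable networks rejecting polynomial disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether rejection of polynomial disturbances can be added to a scalable network, and at what cost, when all measurements are delayed and time-stamped. The agents are fully actuated, have bounded Jacobians and contract at rate $a$. They interact through unknown, nonlinear, time-varying, delayed couplings of gain $b<a$, and each is influenced by at most $\Delta$ agents. We give a distributed protocol that rejects polynomials of any prescribed degree, with bounds independent of the network size, for all bounded delays and without a model of the agents.

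When the agents know their own dynamics and errors are measured in the max norm, we determine the best performance that any deterministic protocol can guarantee for all delays. With $\rho=b/a$ and $k$ an integer, the infimal gain from residual disturbances that is compatible with a settling time of order $\Delta^k$ is
\[
\frac1{a-b}\Bigl(1+\frac1{1-\rho-\rho^{k+1}}\Bigr)\qquad\text{if }\rho+\rho^{k+1}<1 .
\]
If $\rho+\rho^{k+1}>1$, that settling time is impossible for long delays. In particular, scalability uniformly in the degree is possible for all delays if and only if $\rho\le1/2$. For $\rho>1/2$ and suitably long delays, every linear time-invariant protocol fails, already for one agent.
\end{abstract}

\section{Introduction}

A network is \emph{scalable} if the deviations caused by initial errors and disturbances obey a bound that does not depend on the number of agents. Contraction in a max-type norm gives such a bound, whatever the topology and the delays \citep{XRM}. It does not remove the offset caused by a constant disturbance, or the drift caused by a ramp. For this purpose \citet{XRa} placed layers of integrators on top of the network, and gave conditions under which the resulting multiplex system is scalable and rejects ramps.

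Those conditions are only sufficient. They also require the delay-free part of the augmented system to be contracting, which is impossible if the top layer receives only delayed data, since the diagonal blocks of its Jacobian are then singular. Two basic questions therefore remain. Can polynomial rejection be added to \emph{every} contracting network without destroying scalability? If so, how much performance must be given up? We answer both for a class of nonlinear networks with unknown couplings. Rejection can always be added when the degree is bounded, but its cost depends on the degree in a way that the contraction conditions do not reveal.

\subsubsection*{Related works.}
Size-independent disturbance bounds are studied in \citep{BK,MRS,XRM}. Integral action for string stability appears in \citep{Knorn,Silva}, and multiplex PI control in \citep{BdB}. The result of \citet{XRa} was extended to polynomials of any degree in \citep{XRb}, for a common delay. Heterogeneous delays are treated in \citep{XRc}, where stability is proved and scalability is left for future work. All three papers rely on delay-free contraction of the augmented system.

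Low-gain integral control \citep{Davison,SP,CSP} needs little knowledge of the plant, but imposes conditions on a fixed steady-state map. The time-varying networks considered here have no such map. \citet{TBS} show that high-order consensus can lose stability as the network grows. That obstruction comes from relative feedback, whereas ours persists for centralized protocols with absolute measurements.

We use several ideas from adaptive control. Acting on a model consistent with the data, and bounding how often it can be falsified, goes back to \citet{Yak}; see \citep{Sok,Ho} and, for linear networks, \citep{Yu}. The first two rules in Lemma~\ref{lem:select} are versions of the interpolatory and central estimates of set-membership theory \citep{MV}. Our lower bound builds the plant along the closed-loop trajectory, as in \citep{XG}. That nonlinear feedback can outperform linear feedback for peak gains is known \citep{Sto}. We are not aware of earlier results giving the degree exponents or the gains found here.

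\subsubsection*{Statement of contributions.}
For fully actuated networks satisfying conditions C1--C3 of Section~\ref{sec:problem}, with delayed time-stamped measurements, we prove the following.
\begin{itemize}
\item[(i)] If the degree is bounded, a distributed sampled-data protocol rejects polynomials and is scalable, for arbitrary bounded and heterogeneous delays. It uses only the constants in C1--C3, the bounds on degree and delay, and any nominal model that is available (Proposition~\ref{prop:upper}).
\item[(ii)] If the agents know their own dynamics, this protocol is optimal in the worst case over networks and delays, even among centralized protocols. For Euclidean and max norms it attains the least exponent of $\Delta$ in the settling time. For the max norm, and hence for scalar agents, it approaches the least gain at every exponent (Theorem~\ref{thm:main}).
\item[(iii)] If $b>a/2$ and the delays are suitably long, no linear time-invariant protocol is scalable (Proposition~\ref{prop:lti}).
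\end{itemize}
The negative results use time-varying couplings and delays that the protocol does not know. We do not claim them for time-invariant networks or for short measurement delays.

\section{Mathematical preliminaries}

Fix a $p$-norm $|\cdot|$ on $\R^n$, $1\le p\le\infty$, with induced matrix norm $\|\cdot\|$ and matrix measure $\mu(\cdot)$. Let $\sP_m$ be the space of $\R^n$-valued polynomials of degree at most $m$. Classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. For (i) and (ii) in the next lemma see \citep{DV} and \citep{BE}. Part (iii) follows by taking a maximal $R_2/2$-separated set and comparing volumes.

\begin{lemma}\label{lem:std}
(i) The measure $\mu$ is convex, and $\|e^{hA}\|\le e^{h\mu(A)}$ for $h\ge0$. If $\dot y=A(t)y+v(t)$ and $\mu(A(t))\le-a$, then $|y(t)|\le e^{-at}|y(0)|+\int_0^te^{-a(t-s)}|v(s)|\,ds$.

(ii) If $e\in\sP_m$ and $J$ is an interval of length at least $H$, then $\sup_J|\dot e|\le2m^2H^{-1}\sup_J|e|$ (Markov). A real trigonometric polynomial $\Psi$ of degree $n_0$ satisfies $\max|\Psi'|\le n_0\max|\Psi|$ (Bernstein).

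(iii) A ball of radius $R_1$ in $\R^n$ can be partitioned into at most $(1+4R_1/R_2)^n$ sets of diameter at most $R_2$.
\end{lemma}

Our protocol will know that a vector lies in several balls, up to a slack whose size it does not know. It selects an estimate as follows. Given finitely many centres $c^\alpha\in\R^n$ and radii $r^\alpha\ge0$, put $r=\min_\alpha r^\alpha$ and $\varphi(y)=\max_\alpha(|y-c^\alpha|-r^\alpha)$. Let $\eps\in(0,1]$. Each of the following rules comes with two constants $\chi,\chi'$.
\begin{itemize}
\item[(a)] For any $p$, let $y$ minimize $\varphi$. Set $\chi=\chi'=2$.
\item[(b)] For $n=1$ or $p=\infty$, let each coordinate of $y$ be the midpoint of $\max_\alpha(c^\alpha-r^\alpha)$ and $\min_\alpha(c^\alpha+r^\alpha)$, computed in that coordinate. Set $\chi=\chi'=1$.
\item[(c)] For $p=2$, let $y$ be the projection of the centre of a smallest ball onto the convex set $\{\varphi\le\eps r\}$. If this set is empty, use (a). Set $\chi=1$, $\chi'=4/\eps$.
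\end{itemize}

\begin{lemma}\label{lem:select}
For each rule, and for all $y^*\in\R^n$ and $V\ge0$ with $\varphi(y^*)\le V$,
\[
\varphi(y)\le V+\eps r,\qquad |y-y^*|\le\chi r+\chi'V .
\]
\end{lemma}

\begin{proof}
Any two points of $\{\varphi\le V\}$ are within $2(r+V)$ of each other, which settles (a). In case (b), $\{\varphi\le V\}$ is a nonempty box with centre $y$ and half-widths at most $r+V$.

In case (c), $\varphi(y)\le\max\{V,\eps r\}$. If $V\le\eps r$, then $y^*$ belongs to the set onto which we project. The projection does not increase the distance to $y^*$, so $|y-y^*|\le r+V$. If $V>\eps r$, then $|y-y^*|\le2(r+V)\le4V/\eps$.
\end{proof}

\section{Statement of the control problem}\label{sec:problem}

We work with deviations from the desired solution, so that the target is $x=0$. For $t\ge0$, agent $i\in\{1,\dots,N\}$ obeys
\begin{equation}\label{eq:net}
\dot x_i(t)=A_i(x_t,t)\,x_i(t)+g_i(x_t,t)+u_i(t)+\bar d_i(t)+w_i(t),\qquad x_i(t)\in\R^n .
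\end{equation}
Here $x_t$ is the history of the network on $[t-\tau,t]$, and the initial history $x_0$ is continuous. The disturbance consists of an unknown polynomial $\bar d_i\in\sP_m$ and a bounded piecewise continuous residual $w_i$. The first two terms describe the existing network, including any controller already installed. We assume that they are regular enough for absolutely continuous solutions to exist.

Agent $i$ has a set of neighbours $\sN_i$, which includes $i$. The \emph{degree} of the network is $\max_i\mathrm{card}(\sN_i)$. We write
\[
X_i(t)=\max_{j\in\sN_i}\ \sup_{t-\tau\le s\le t}|x_j(s)|,\qquad \|x(t)\|=\max_i|x_i(t)|,
\]
and put $\|x_0\|=\sup_{-\tau\le s\le0}\|x(s)\|$ and $W=\sup_t\max_i|w_i(t)|$. Throughout, we fix $n,m,p$ and constants $0<b<a\le L$ and $\ell>0$. We consider all networks such that, for every $i$, $t$ and history:
\begin{itemize}
\item[C1] $\mu(A_i)\le-a$ and $\|A_i\|\le L$;
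\item[C2] $|g_i|\le bX_i(t)$;
\item[C3] $|A_ix_i(t)+g_i-f_i(x_i(t),t)|\le\ell X_i(t)$. The nominal model $f_i$ is known to agent $i$, measurable in $t$, $L$-Lipschitz in the state, and zero at the origin.
\end{itemize}
Condition C3 only records what is known. It always holds with $f_i=0$ and $\ell=L+b$, which is the \emph{model-free} case. It holds with $\ell=b$ if the isolated dynamics $A_ix_i=f_i(x_i,t)$ are known. We set
\[
\sigma=a-b,\qquad\rho=b/a .
\]
If $|u_i+\bar d_i+w_i|\le Z$ on $[0,t]$ for all $i$, Lemma~\ref{lem:std}(i) shows that $M=\sup_{[-\tau,t]}\|x\|$ satisfies $M\le\max\{\|x_0\|,(bM+Z)/a\}$. Hence
\begin{equation}\label{eq:open}
\sup_{[-\tau,t]}\|x\|\le\max\{\|x_0\|,\,Z/\sigma\}.
\end{equation}
Thus, without polynomial disturbances, the existing network has gain at most $1/\sigma$ at every degree.

\begin{remark}\label{rem:class}
The class contains the diagonally dominant networks of \citet{XRM} whenever their delay-free Jacobians are bounded. Their error dynamics have delay-free blocks $A_{ij}$ and delayed blocks $B_{ij}$ with $\mu(A_{ii})+c_i\le-\bar\sigma$ and $\sum_j\|B_{ij}\|\le\underline\sigma<\bar\sigma$, where $c_i=\sum_{j\ne i}\|A_{ij}\|$. Suppose that $c_i\le\bar c$ and that $\|A_{ii}\|$ is uniformly bounded. Take $A_i=A_{ii}-(\bar c-c_i)I$ and put the remaining terms in $g_i$. Then C1 and C2 hold with $a=\bar\sigma+\bar c$ and $b=\underline\sigma+\bar c$.
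\end{remark}

\subsection{Control goal}

Measurements are time-stamped and arrive with a delay $\theta\in(0,\tau]$. A \emph{protocol} is any deterministic rule that produces a locally bounded measurable input, with $u(t)$ determined by $x(s)$, $s\le t-\theta$. It may depend on the graph, the constants above and the $f_i$'s. It has no other knowledge of $A_i$, $g_i$ or the disturbances. The following is the notion of \citet{XRa}, with the added layers started at rest.

\begin{definition}\label{def:scal}
A family of controlled networks is \emph{$\mathcal L^p_\infty$-Input-to-State Scalable}, or simply \emph{scalable}, if there are $\beta\in\mathcal{KL}$ and $\hat\gamma\in\mathcal K$, common to all its members, such that for all $t\ge0$
\[
\|x(t)\|\le\beta\Bigl(\|x_0\|+\max_i\sum_{q=0}^m|\bar d_i^{(q)}(0)|,\ t\Bigr)+\hat\gamma(W).
\]
\end{definition}

To quantify performance we use the stronger estimate
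\begin{equation}\label{eq:goal}
\|x(t)\|\le\kappa\,e^{-t/T}\bigl(\|x_0\|+D(T)\bigr)+\gamma W,\qquad D(T)=\max_i\sup_{0\le s\le T}|\bar d_i(s)| .
\end{equation}
We call $T$ the \emph{settling time} and $\gamma$ the \emph{gain}. The estimate remains true if $T$ is increased.

\begin{definition}\label{def:ach}
A pair $(\nu,\gamma)$ with $\nu\ge0$ is \emph{achievable} if, for all $0<\theta\le\tau$, there are constants $\kappa,\bar T$ with the following property. For every $\Delta$, there are protocols that guarantee \eqref{eq:goal} with $T=\bar T\Delta^\nu$ on all networks of degree at most $\Delta$ satisfying C1--C3.
\end{definition}

\section{Technical results}

Define
\[
k^*=\min\{k\in\mathbb Z_{\ge0}:\rho+\rho^{k+1}\le1\},\qquad
\gamma_k=\frac1\sigma\Bigl(1+\frac1{1-\rho-\rho^{k+1}}\Bigr).
\]

\begin{theorem}\label{thm:main}
Consider the networks \eqref{eq:net} satisfying C1--C3 with $\ell=b$.
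\begin{itemize}
\item[(i)] Let $n=1$ or $p\in\{2,\infty\}$. For all delays, \eqref{eq:goal} can be guaranteed at degree $\Delta$ with $T=O(\Delta^{k^*})$ and with $\kappa,\gamma$ independent of $\Delta$. If $k^*\ge1$ and $\theta$ is large enough, any such guarantee has $T=\Omega(\Delta^{k^*})$. The family of all these networks, with no bound on the degree, can be made scalable for all delays if and only if $\rho\le1/2$.
\item[(ii)] Let $n=1$ or $p=\infty$. Let $\nu\ge0$ and $k=\lfloor\nu\rfloor$. If $\rho+\rho^{k+1}<1$, the infimum of the gains $\gamma$ for which $(\nu,\gamma)$ is achievable is $\gamma_k$. Otherwise no pair $(\nu,\gamma)$ is achievable.
\end{itemize}
\end{theorem}

The mechanism is as follows. The couplings can mask a disturbance at agent $i$ only while a neighbour of $i$ has a large deviation. Such a deviation must originate at some agent, which thereby gives away information about its own disturbance. Each agent can do this only for a bounded time, and the deviation weakens by a factor $\rho$ at each hop. The settling time is therefore governed by the number of agents close enough to $i$ to mask it. We prove the two directions in turn.

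\subsection{A protocol for all bounded-degree networks}

Fix an integer $k\ge0$, one of the rules (a)--(c), and a small $\eps\le1/2$ with $1/\eps$ an integer. Let $P(\eta)=\lceil(1+4a/\eta)^n\rceil$, and define
\begin{gather*}
h=\frac{\tau}{\lceil\tau/\eps^2\rceil},\qquad
R=\tau\Bigl\lceil\frac{\ln(1/\eps)}{a\tau}\Bigr\rceil,\qquad
Q=(k+1)(R+\tau),\\
T_0=(2P(\eps)\Delta^k+1)Q,\qquad S=3T_0,\qquad H=S/\eps^2,\qquad t_1=H+\tau .
\end{gather*}
The \emph{sampling times} are the multiples of $h$. Note that $h\le\min\{\eps^2,\tau\}$, $e^{-aR}\le\eps$ and $S+2\tau\le H$. We take $\eps$ small enough that $ah\le1/2$. Write $\av{v}_s$ for the mean of a signal $v$ over $[s,s+h]$.

For each sampling time $s\ge\tau$, let $Y_i(s)$ be the largest value of $|x_j(s')|$ over $j\in\sN_i$ and sampling times $s'\in[s-\tau,s]$. Agent $i$ forms two balls, with centres and radii
\begin{align*}
c_i^1(s)&=\frac{x_i(s+h)-x_i(s)}h-\av{f_i(x_i(s),\cdot)+u_i}_s, & r_i^1(s)&=\ell\,Y_i(s),\\
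c_i^2(s)&=\frac{x_i(s+h)}h-\av{u_i}_s, & r_i^2(s)&=\Bigl(\frac1h-a\Bigr)|x_i(s)|+b\,Y_i(s).
\end{align*}
The first contains the disturbances compatible with C3, and the second those compatible with C1 and C2, in both cases up to the residual and sampling errors.

Set $u_i=0$ before $t_1$. At each sampling time $t\ge t_1$, agent $i$ does the following.
\begin{enumerate}
\item It finds $\hat d\in\sP_m$ minimizing the largest value of $|\av{\hat d}_s-c_i^1(s)|$ over sampling times $s\in[t-H,t-\tau-h]$.
\item It applies the selection rule to the balls with centres $c_i^\alpha(s)-\av{\hat d}_s$ and radii $r_i^\alpha(s)$, for $\alpha=1,2$ and sampling times $s\in[t-S,t-\tau-h]$. Let $y$ be the result.
\item It applies $u_i=-\hat d-y$ on $[t,t+h)$.
\end{enumerate}
The input is thus generated by a chain of $m+1$ integrators, as in the multiplex architecture, but the chain is reset at the sampling times. Neighbours exchange only the numbers $|x_j(s)|$, and the protocol does not use $N$ or $W$.

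\begin{proposition}\label{prop:upper}
Assume that $\chi\ell\rho^k\le\sigma$. For all $0<\theta\le\tau$ and all small enough $\eps$, the protocol guarantees \eqref{eq:goal} with $T=\bar T\Delta^k$ on every network of degree at most $\Delta$ satisfying C1--C3. The choice of $\eps$ and the constants $\kappa,\gamma,\bar T$ do not depend on $N$, $\Delta$ or the network. If $\chi\ell\rho^k<\sigma$ and rule (a) or (b) is used, then $\gamma$ can be any number larger than
\begin{equation}\label{eq:gainup}
\frac1\sigma\Bigl(1+\frac{\chi(\sigma+\ell)}{\sigma-\chi\ell\rho^k}\Bigr).
\end{equation}
\end{proposition}

Since $\rho<1$, the assumption holds for all large $k$. Every bounded-degree family satisfying C1 and C2 can therefore be made scalable, also in the model-free case.

\begin{proof}
Let $\zeta_i=u_i+\bar d_i$ for $t\ge0$ and $\zeta_i=0$ for $t<0$. Define
\[
\Xi(t)=\max_i\max\{|x_i(t)|,\ |\zeta_i(t)|/a\}.
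\]
Fix $\bar t\ge t_1$. Let $M$ be the supremum of $\Xi$ over $[\bar t-2H,\bar t]\cap[-\tau,\infty)$, and let $B=M+W$. Call a sampling time $t$ \emph{active} if $\max\{t_1,\bar t-S\}\le t\le\bar t$. In this proof, $C$ and the constants implied by $O(\cdot)$ depend only on $a,b,L,\ell,m,k$.

\medskip\noindent\emph{Step 1: the true disturbance is consistent with the data.}
Let $s$ be a sampling time with $\max\{\tau,\bar t-S-H\}\le s\le\bar t-h$. On $[s-\tau,s+h]$ all agents satisfy $|\dot x_j|\le(L+b+a)M+W$. Hence, on $[s,s+h]$, we have $x_i=x_i(s)+O(hB)$ and $X_i\le Y_i(s)+O(hB)$. Integrating \eqref{eq:net} gives
\begin{align*}
c_i^1(s)-\av{\bar d_i}_s&=\av{A_ix_i+g_i-f_i(x_i(s),\cdot)+w_i}_s,\\
c_i^2(s)-\av{\bar d_i}_s&=\frac{x_i(s+h)}h-\av{\zeta_i}_s
=\frac{(I+h\av{A_i}_s)\,x_i(s)}h+\av{g_i+w_i}_s+O(hB).
\end{align*}
By C1 and Lemma~\ref{lem:std}(i), $\|I+h\av{A_i}_s\|\le e^{-ah}+O(h^2)=1-ah+O(h^2)$. With C2 and C3 this yields
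\begin{equation}\label{eq:cons}
|c_i^\alpha(s)-\av{\bar d_i}_s|\le r_i^\alpha(s)+W+O(\eps^2B),\qquad\alpha=1,2 .
\end{equation}

\medskip\noindent\emph{Step 2: properties of the estimate.}
Let $t$ be active, let $\hat d$ and $y$ be computed by agent $i$ at time $t$, and put $e=\bar d_i-\hat d$. By \eqref{eq:cons} and the optimality of $\hat d$, we have $\av{e}_s=O(B)$ for every $s$ used in the fit. Each point of $J=[t-H,t+h]$ is within $3\tau$ of all points of one of the corresponding intervals $[s,s+h]$. Markov's inequality gives
\[
\sup_J|e|\le O(B)+\frac{6m^2\tau}{H}\sup_J|e| .
\]
Since $\tau/H\le\eps^2$, for small $\eps$ we get $e=O(B)$ and $\dot e=O(B/H)$ on $J$. Therefore $e$ varies by $O(\eps^2B)$ on $[t-S,t+h]$.

It follows from \eqref{eq:cons} that Lemma~\ref{lem:select} applies with $y^*=e(t)$ and $V=W+O(\eps^2B)$. On $[t,t+h)$ we have $\zeta_i=e-y$. Thus $\zeta_i(t)=y^*-y$, and $\zeta_i=\zeta_i(t)+O(\eps^2B)$ on this interval. Since $\chi'\le4/\eps$, the second inequality of the lemma gives
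\begin{equation}\label{eq:zeta}
\sup_{[t,t+h)}|\zeta_i|\le\chi\ell\min_{t-S\le s\le t-\tau-h}Y_i(s)+\chi'W+O(\eps B).
\end{equation}

Next, we claim that the inequality
\begin{equation}\label{eq:step}
|x_i(s+h)|\le(1-ah)|x_i(s)|+h\bigl(bY_i(s)+W+z+O(\eps B)\bigr)
\end{equation}
holds for every active $s\le\bar t-h$, with either of the choices
\begin{equation}\label{eq:choices}
z=|\zeta_i(s)|,\qquad\text{or}\qquad z=|\zeta_i(s)-\zeta_i(t)|\ \text{ for any active }t>s+\tau .
\end{equation}
The first choice follows from \eqref{eq:cons} with $\alpha=2$, because $\av{\zeta_i}_s=\zeta_i(s)+O(\eps^2B)$. For the second, the balls formed at $s$ are among those used at time $t$, and
\begin{align*}
y-\bigl(c_i^2(s)-\av{\hat d}_s\bigr)&=y-\av{e}_s+\av{\zeta_i}_s-\frac{x_i(s+h)}h\\
&=\zeta_i(s)-\zeta_i(t)-\frac{x_i(s+h)}h+O(\eps^2B).
\end{align*}
By the first inequality of Lemma~\ref{lem:select}, and since $r\le\ell M$, the left side has norm at most $r_i^2(s)+W+O(\eps B)$. This proves the claim. In words, an estimation error that the protocol later repeats cannot have done much harm.

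\medskip\noindent\emph{Step 3: most errors are repeated.}
Let $t$ and $t-T_0$ be active, and let $\mathcal I=[t-T_0,t]$. For $\eta>0$, call a sampling time $s\in\mathcal I$ \emph{$\eta$-exceptional} for agent $j$ if no sampling time $s'\in\mathcal I$ satisfies both $s'>s+\tau$ and $|\zeta_j(s)-\zeta_j(s')|\le\eta M$.

On $\mathcal I$, the values of $\zeta_j$ lie in a ball of radius $aM$. Partition this ball into at most $P(\eta)$ cells of diameter at most $\eta M$. An exceptional time is at most $\tau$ before the last sampling time in $\mathcal I$ at which $\zeta_j$ lies in the same cell. The exceptional times of $j$ are therefore covered by $P(\eta)$ intervals of length $\tau$. At every other sampling time in $\mathcal I$, agent $j$ satisfies \eqref{eq:step} with $z=\eta M$.

\medskip\noindent\emph{Step 4: every agent has a quiet moment.}
Keep $\mathcal I$ as in Step 3. Put $\sN_i^0=\{i\}$ and $\sN_i^{l+1}=\bigcup_{j\in\sN_i^l}\sN_j$, so that $\mathrm{card}(\sN_i^k)\le\Delta^k$. Divide $[t-T_0,t)$ into $2P(\eps)\Delta^k+1$ half-open blocks of length $Q$. An interval of length $\tau$ meets at most two blocks. Hence some block $[s_0,s_0+Q)$ contains no $\eps$-exceptional time of any agent in $\sN_i^k$.

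Let $s_l=s_0+l(R+\tau)$. We show by induction on $l=0,\dots,k$ that, for all $j\in\sN_i^{k-l}$ and all sampling times $s\ge s_l$ in the block,
\[
Y_j(s)\le b_l+O(\eps B),\qquad b_l=\rho^lM+(1-\rho^l)W/\sigma .
\]
This is clear for $l=0$. Assume it for some $l<k$, and iterate \eqref{eq:step} from $s_l$ with $z=\eps M$. Since $(1-ah)^{R/h}\le\eps$, every $j\in\sN_i^{k-l}$ satisfies
\[
|x_j(s)|\le\rho\,b_l+W/a+O(\eps B)=b_{l+1}+O(\eps B)
\]
at the sampling times $s\ge s_l+R$ in the block. For $j\in\sN_i^{k-l-1}$ we have $\sN_j\subseteq\sN_i^{k-l}$, so the same bound holds for $Y_j(s)$ once $s\ge s_l+R+\tau$. This completes the induction.

The time $s_k$ lies in $[t-S,t-\tau-h]$. Using it in \eqref{eq:zeta} gives
\begin{equation}\label{eq:quiet}
\sup_{[t,t+h)}|\zeta_i|\le\chi\ell\rho^kM+(\Gamma-1)W+O(\eps B),\qquad
\Gamma=1+\chi'+\frac{\chi\ell(1-\rho^k)}\sigma .
\end{equation}

\medskip\noindent\emph{Step 5: contraction of $\Xi$.}
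Let $\bar t\ge t_2:=t_1+S$. Then \eqref{eq:quiet} holds at all sampling times in $[\bar t-2T_0,\bar t]$. Let $t$ be the last of them, so that $x_i(\bar t)=x_i(t)+O(hB)$. We show that
\begin{equation}\label{eq:contr}
\Xi(\bar t)\le q_0M+\Gamma W/a+O(\eps B)
\end{equation}
for some $q_0<1$ that does not depend on $\eps$ or $\Delta$.

If $\chi\ell\rho^k<\sigma$, iterate \eqref{eq:step} over $[t-T_0,t]$ with $z=|\zeta_i(s)|$ and $Y_i\le M$. Together with \eqref{eq:quiet}, this gives \eqref{eq:contr} with $q_0=\rho+\chi\ell\rho^k/a$.

If $\chi\ell\rho^k=\sigma$, we also use Step 3 with $\eta=\sigma/2$. At non-exceptional times take $z=\sigma M/2$. At exceptional times take $z=|\zeta_i(s)|\le\sigma M+(\Gamma-1)W+O(\eps B)$. There are at most $2P(\sigma/2)\tau/h$ exceptional times. The iteration assigns the weights $h(1-ah)^j$, $j\ge0$, to the forcing terms. Since $1-ah\ge e^{-2ah}$, the exceptional times have total weight at most $(1-\vartheta)/a$, where $\vartheta=e^{-4a\tau P(\sigma/2)}$. The coefficient of $M$ in the bound for $|x_i(\bar t)|$ is then at most
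\[
\frac{b+\sigma/2}a+\frac{\sigma(1-\vartheta)}{2a}=1-\frac{\vartheta\sigma}{2a}.
\]
So \eqref{eq:contr} holds with $q_0=\max\{1-\rho,\ 1-\vartheta\sigma/(2a)\}$.

In both cases, for small $\eps$ we have $q:=q_0+C\eps<1$ and
\begin{equation}\label{eq:contr2}
\Xi(\bar t)\le qM+(\Gamma/a+C\eps)W,\qquad\bar t\ge t_2 .
\end{equation}

\medskip\noindent\emph{Step 6: start-up and conclusion.}
Let $E=\|x_0\|+D(t_1)/\sigma$. By \eqref{eq:open}, $\|x\|\le E+W/\sigma$ up to time $t_1$. Take $\bar t=t_2$, so that $M=\sup_{[-\tau,t_2]}\Xi$. Every sampling time $t\in[t_1,t_2]$ is active and has $t-S\le t_1$. Taking $s=t-S$ in \eqref{eq:zeta} gives
\[
|\zeta_i|\le\chi\ell(E+W/\sigma)+\chi'W+O(\eps B)\quad\text{on }[t_1,t_2],
\]
while $|\zeta_i|\le\sigma E$ before $t_1$. Let $\Gamma_\infty=1+\chi'+\chi\ell/\sigma$. Another application of \eqref{eq:open} yields, for small $\eps$,
\[
\sup_{[-\tau,t_2]}\Xi\le CE+\frac{\Gamma_\infty+C\eps}{\sigma-C\eps}\,W .
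\]
Define
\[
\gamma=\max\Bigl\{\frac{\Gamma/a+C\eps}{1-q},\ \frac{\Gamma_\infty+C\eps}{\sigma-C\eps}\Bigr\},\qquad
U=\max\{\Xi-\gamma W,\,0\}.
\]
Then $U\le CE$ up to $t_2$, and $t_2\le2H$. By \eqref{eq:contr2}, $U(\bar t)\le q\sup_{[\bar t-2H,\bar t]}U$ for $\bar t\ge t_2$, and here we may enlarge $q$ so that $q\ge1/2$. Since $U$ is locally bounded, induction gives $U(t)\le CE\,q^{\lfloor t/(2H)\rfloor}$. This is \eqref{eq:goal} with $T=2H/\ln(1/q)$, which satisfies $t_1\le T\le\bar T\Delta^k$.

Finally, suppose that $\chi\ell\rho^k<\sigma$ and $\chi'=\chi$. As $\eps\to0$, the first term in $\gamma$ tends to $\Gamma/(\sigma-\chi\ell\rho^k)$, which equals \eqref{eq:gainup}. The second tends to $\Gamma_\infty/\sigma=(1+\chi(\sigma+\ell)/\sigma)/\sigma$, which is smaller.
\end{proof}

\begin{remark}
Not every agent needs a link to a leader. Suppose that some agents measure their own deviation and the others measure time-stamped differences $x_j-x_i$. Summing along a path to an agent of the first kind recovers $x_i$, with a delay proportional to the length of the path. If these lengths are bounded, Proposition~\ref{prop:upper} applies with a larger $\tau$.
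\end{remark}

\subsection{A lower bound for all protocols}

\begin{proposition}\label{prop:lower}
Let $k\ge0$ and $\Delta\ge2$ be integers, and put $\lambda=1-e^{-\sigma\theta}$ and $t^*=\theta(\Delta-1)^{k+1}$. There is a graph of degree at most $\Delta$ with the following property. For every protocol, there are a network on this graph with $A_i=-aI$ and linear couplings satisfying C2, constant disturbances $\bar d_i$, an initial history and a residual $w$ such that:
\begin{itemize}
\item[(i)] if $\rho+(\lambda\rho)^{k+1}\ge1$, then $w=0$ and $\|x(t^*)\|\ge\lambda/\sigma$;
\item[(ii)] if $\rho+(\lambda\rho)^{k+1}<1$, then $W\le1$ and
\[
\|x(t^*)\|\ge\gamma_k(\lambda):=\frac{\lambda\bigl(2+\sum_{l=1}^k(\lambda\rho)^l\bigr)}{a\bigl(1-\rho-(\lambda\rho)^{k+1}\bigr)} .
\]
\end{itemize}
The sizes of the initial history and of $\bar d$ are bounded independently of $\Delta$ and of the protocol.
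\end{proposition}

\begin{proof}
All couplings, disturbances and initial data will involve only the first coordinate of each agent, so we write the proof for $n=1$.

\medskip\noindent\emph{The graph.}
We use a wrapped butterfly. The agents are the pairs $(l,\omega)$, with \emph{level} $l\in\{0,\dots,k\}$ and word $\omega=(\omega_0,\dots,\omega_k)\in\{1,\dots,\Delta-1\}^{k+1}$. The neighbours of $(l,\omega)$ are itself and the agents $(l-1\bmod(k+1),\omega')$ for which $\omega'$ agrees with $\omega$ outside position $l$. Any agent of level $0$ reaches any agent of level $0$ along a path through levels $1,\dots,k$, since each step can rewrite one letter. List the $(\Delta-1)^{k+1}$ agents of level $0$ as $i_0,i_1,\dots$.

\medskip\noindent\emph{The data.}
Let $\delta>0$ and $\bar w\in\{0,1\}$. Define
\[
\xi_0=\lambda(\delta+\bar w)/\sigma,\qquad\xi_{l+1}=\lambda(b\xi_l+\bar w)/a,
\]
and suppose that
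\begin{equation}\label{eq:mask}
\delta\le b\xi_k+\bar w .
\end{equation}
The agents of level $l$ have constant initial history $\xi_l$. Agent $i_r$ has disturbance $\bar d_{i_r}=s_r\delta$, with a sign $s_r$ to be chosen. The other agents have $\bar d_i=0$.

\medskip\noindent\emph{The construction.}
Round $r$ is the interval $[r\theta,(r+1)\theta)$. The input $u$ during this round is determined by the trajectory up to time $r\theta$. A coupling with a sawtooth delay can produce any constant $g_i$ with $|g_i|\le b|x_j(r\theta)|$ during the round, for any $j\in\sN_i$. We act as follows.
\begin{itemize}
\item An agent $i$ of level $l\ge1$ \emph{relays}. Let $j$ be its neighbour of level $l-1$ with the largest $|x_j(r\theta)|$, and set $g_i+w_i=\pm(b|x_j(r\theta)|+\bar w)$. The value $x_i((r+1)\theta)$ is a term already determined plus the response to this constant. Choose the sign so that the two agree in sign. Since $1-e^{-a\theta}\ge\lambda$,
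\[
|x_i((r+1)\theta)|\ge\lambda\bigl(b|x_j(r\theta)|+\bar w\bigr)/a .
\]
\item Agent $i_r$ is \emph{revealed}. Set $g_{i_r}=bx_{i_r}(t)$ and $w_{i_r}=s_r\bar w$, so that $\dot x_{i_r}=-\sigma x_{i_r}+u_{i_r}+s_r(\delta+\bar w)$. Choosing $s_r$ in the same way gives $|x_{i_r}((r+1)\theta)|\ge\xi_0$.
\item Each agent $i_q$ with $q>r$ is \emph{masked}. Set $g_{i_q}+w_{i_q}=-s_q\delta$, with $|w_{i_q}|\le\bar w$. By \eqref{eq:mask}, this is possible if $i_q$ has a neighbour $j$ of level $k$ with $|x_j(r\theta)|\ge\xi_k$.
\item Each agent $i_q$ with $q<r$ has $g_{i_q}=w_{i_q}=0$.
\end{itemize}

The neighbour required for masking always exists. If $r\ge k+1$, agent $i_{r-k-1}$ has deviation at least $\xi_0$ at time $(r-k)\theta$. Along the path from it to $i_q$, the agent of level $l$ then has deviation at least $\xi_l$ at time $(r-k+l)\theta$. If $r\le k$, argue in the same way from the initial history at level $k-r$.

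The trajectory up to time $r\theta$ does not depend on the signs $s_q$ with $q\ge r$, because those disturbances have been cancelled exactly. So $s_r$ may indeed be chosen in round $r$. After the last round all signs are fixed, and the construction specifies coefficients, delays and residuals as functions of time. Set the couplings and residuals to zero after $t^*$. By induction on the rounds, this linear network under the given protocol has the trajectory just constructed. In particular, $\|x(t^*)\|\ge\xi_0$.

\medskip\noindent\emph{The constants.}
We have $b\xi_k=b(\lambda\rho)^k\xi_0+\bar w\sum_{l=1}^k(\lambda\rho)^l$. In case (i), take $\delta=1$ and $\bar w=0$. Then $\xi_0=\lambda/\sigma$ and $b\xi_k=(\lambda\rho)^{k+1}/(1-\rho)\ge1$. In case (ii), take $\bar w=1$ and $\delta=\sigma\gamma_k(\lambda)/\lambda-1$. Then $\xi_0=\gamma_k(\lambda)$, and \eqref{eq:mask} holds with equality.
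\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\ell=b$ and $\chi=1$, the assumption of Proposition~\ref{prop:upper} reads $\rho+\rho^{k+1}\le1$, and \eqref{eq:gainup} equals $\gamma_k$. This gives all the positive statements. For $\rho\le1/2$ we can take $k=0$, and the protocol then does not depend on $\Delta$.

The networks of Proposition~\ref{prop:lower} satisfy C1--C3 with $f_i(x,t)=-ax$ and $\ell=b$. If $k^*\ge1$, then $\rho+\rho^{k^*}>1$, so for large $\theta$ case (i) applies with $k=k^*-1$. With bounded data and $w=0$, the deviation is then at least $\lambda/\sigma$ at time $\theta(\Delta-1)^{k^*}$. This forces $T=\Omega(\Delta^{k^*})$ in \eqref{eq:goal}. It also excludes a function $\beta$ common to all degrees, and $k^*\ge1$ exactly when $\rho>1/2$. This proves (i).

Now let $(\nu,\gamma)$ be achievable and $k=\lfloor\nu\rfloor$. Fix $\theta=\tau$ and let $\Delta\to\infty$ in Proposition~\ref{prop:lower}. Since $k+1>\nu$, we have $t^*/T\to\infty$, and the transient term of \eqref{eq:goal} vanishes at $t^*$. So case (i) cannot occur, and $\gamma\ge\gamma_k(\lambda)$. This holds for every $\lambda\in(0,1)$. Letting $\lambda\to1$ shows that $\rho+\rho^{k+1}<1$ and that $\gamma\ge\gamma_k(1)=\gamma_k$.
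\end{proof}

\begin{remark}
As $k\to\infty$, $\gamma_k$ decreases to $\gamma_\infty=(2a-b)/(a-b)^2$. This floor cannot be avoided by fixing the degree and settling more slowly. Indeed, take $\Delta=3$ and let $k\to\infty$ in Proposition~\ref{prop:lower}(ii). The data stay bounded and $t^*\to\infty$. So Definition~\ref{def:scal} forces $\hat\gamma(1)\ge\lim_k\gamma_k(\lambda)$, which tends to $\gamma_\infty$ as $\theta\to\infty$. Compared with \eqref{eq:open}, rejecting even constant disturbances multiplies the worst-case gain by at least $(2-\rho)/(1-\rho)$.
\end{remark}

\begin{remark}
For other norms, and in the model-free case, we do not determine the exact exponent. For $\ell\ge b$ and long delays it lies between $k^*$ and the least $k$ with $2\ell\rho^k\le\sigma$. If $\rho\to1$ with $\ell/a$ bounded, both are asymptotic to $(1-\rho)^{-1}\ln(1/(1-\rho))$.
\end{remark}

\subsection{Linear protocols}

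Call a protocol \emph{linear time-invariant} if, for zero initial history, the map from $x$ to $u$ is linear and commutes with time shifts. This covers any number of integral layers with constant gains, on any communication graph.

\begin{proposition}\label{prop:lti}
Assume that $\rho(1-e^{-a\theta})>1/2$. There is an integer $K$, depending only on $\rho(1-e^{-a\theta})$, with the following property. If $\tau\ge K\theta$, then on any given graph, including a single agent, no linear time-invariant protocol makes the family of networks with $A_i=-aI$ and linear couplings satisfying C2 scalable.
\end{proposition}

\begin{proof}
Suppose that such a protocol exists. We use zero initial history and force only the first coordinate of agent $1$, which we denote by $x$. Let the total forcing $g_1+\bar d_1+w_1$ equal $y_r$ on $[r\theta,(r+1)\theta)$. By linearity and time invariance,
\[
b\,x((r+1)\theta)=\sum_{j=0}^rG_jy_{r-j},\qquad G_0=\rho(1-e^{-a\theta})>\tfrac12,
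\]
where the value of $G_0$ follows from $u=0$ in the first round. Scalability for $g_1=0$ gives $\sum|G_j|<\infty$, and rejection of constants gives $\sum G_j=0$. So $G(z)=\sum G_jz^j$ is analytic in the unit disc, continuous on its closure, and $G(1)=0$. Below, integrals are with respect to normalized arc length on the unit circle.

\medskip\noindent\emph{An integral bound on $G$.}
Let $0<c\le1$. Use the coupling $g_1=cb\,x(r\theta)$ in round $r$, and a unit pulse $w_1$ in round $0$. The sequence $y_r$ is bounded by scalability, and its generating function satisfies $(1-czG(z))\sum y_rz^r=1$ for $|z|<1$. Hence $1-zG(z)$ omits $(-\infty,0]$ in the open disc. Its principal fourth root has argument in $(-\pi/4,\pi/4)$, so its modulus is at most $\sqrt2$ times its real part. The mean value property gives $\int|1-zG|^{1/4}\le\sqrt2$, and therefore $\int|G|^{1/4}\le3$.

\medskip\noindent\emph{Choice of a frequency.}
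Choose a polynomial $F(z)=\sum_{q=0}^{n_0}F_qz^q$ with $|F|\le1$ on the circle and $G_0|F(1)-F(0)|=1+4\delta$ for some $\delta>0$. A normalized Taylor sum of $(z-c')/(1-c'z)$, with $c'<1$ close to $1$, will do. Put $\Phi(z)=\sum_{q=1}^{n_0}F_qG(z^q)$. Then $|\Phi(0)|=1+4\delta$, and $\int|\Phi|^{1/4}\le3n_0$ because $|F_q|\le1$.

Fix $\eta>0$ with $(1-n_0\eta)(1+3\delta)\ge1+2\delta$. Let $\Omega_K$ be the set of unimodular $v$ such that every point of the circle is within arc length $\eta$ of $\{1,v,\dots,v^{K-1}\}$. This set is invariant under conjugation, and the measure $\epsilon_K$ of its complement tends to zero as $K\to\infty$. Since $|\Phi|^{1/8}$ is subharmonic, the Cauchy--Schwarz inequality gives
\[
(1+4\delta)^{1/8}\le\int|\Phi|^{1/8}\le\sup_{\Omega_K}|\Phi|^{1/8}+(3n_0\epsilon_K)^{1/2}.
\]
So, for some $K$ depending only on $G_0$, there is $v\in\Omega_K$ with $|\Phi(\bar v)|\ge1+3\delta$. Choose a unimodular $\omega$ with $\omega\Phi(\bar v)>0$, and define on the circle
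\[
\Psi(z)=\mathrm{Re}\Bigl(\omega\sum_{q=1}^{n_0}F_qG(\bar v^q)z^q\Bigr).
\]
Then $\Psi(1)\ge1+3\delta$. By Bernstein's inequality, $|\Psi|\ge1+2\delta$ within arc length $\eta$ of a maximum point of $|\Psi|$. Thus any $K$ consecutive integers include an $r$ with $|\Psi(v^r)|\ge1+2\delta$.

\medskip\noindent\emph{An unbounded solution.}
Take $\Lambda>1$ and $y_r=\Lambda^r\,\mathrm{Re}(\omega F(v^r))$, so that $|y_r|\le\Lambda^r$. Then
\[
\Lambda^{-r}b\,x((r+1)\theta)=\mathrm{Re}\Bigl(\omega\sum_{q=0}^{n_0}F_qv^{qr}\sum_{j=0}^rG_j\Lambda^{-j}\bar v^{qj}\Bigr).
\]
Since $\sum|G_j|<\infty$ and $G(1)=0$, this differs from $\Psi(v^r)$ by at most $\delta$ if $\Lambda$ is close to $1$ and $r$ is large. Take also $\Lambda^K\le1+\delta$. For every large $r$, there is then $r'\in\{r-K,\dots,r-1\}$ with
\[
b\,|x((r'+1)\theta)|\ge(1+\delta)\Lambda^{r'}\ge\Lambda^r\ge|y_r| .
\]
So $y_r$ can be produced by a linear coupling of gain at most $b$ and delay at most $K\theta$. The finitely many earlier values $y_r$ are supplied by a bounded $w_1$. The resulting solution is unbounded, which contradicts scalability.
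\end{proof}

\section{Application}

\subsubsection*{A robot formation.}
We return to the unicycle formation of \citet{XRa}, keeping its bottom layer and replacing the two integral layers by our protocol with $m=1$. After feedback linearization, the deviations of the hand positions obey
\[
\dot x_i=-k_0x_i+k_0^{(\tau)}\sum_{j\in\sN_i\setminus\{i\}}\tanh\bigl(k^\psi(x_j-x_i)(t-\tau_{ij}(t))\bigr)+u_i+\bar d_i+w_i .
\]
The published gains are $k_0=1.4342$ and $k_0^{(\tau)}=0.321$. Each robot listens to at most three others, so $\Delta=4$. In the max norm, C1--C3 hold with $a=L=k_0$, $f_i(x,t)=-k_0x$ and $\ell=b=6k_0^{(\tau)}k^\psi$.

Proposition~\ref{prop:upper} gives scalability and ramp rejection for every slope $0<k^\psi<0.744$. The added layers need not know the link delays or which links are working, and all their measurements may be delayed. For the published slope $k^\psi=0.1$ we have $\rho\approx0.134$ and $\gamma_0\approx1.91$. For $k^\psi=0.5$ we have $\rho\approx0.671$ and $k^*=2$, with $\gamma_2\approx84.3$, $\gamma_3\approx19.1$ and $\gamma_\infty\approx8.58$. These are guarantees for this formation. Their optimality refers to the whole class with the same $a$ and $b$.

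\subsubsection*{The trade-off in numbers.}
The exponent $k^*$ increases by one as $\rho$ passes each of the values $0.5$, $0.618\ldots$, $0.682\ldots$, $0.724\ldots$, and so on. The table lists the optimal gains of Theorem~\ref{thm:main}(ii), relative to the gain $1/\sigma$ without rejection.
\begin{center}
\begin{tabular}{c|cccc}
$\rho$ & $k^*$ & $\sigma\gamma_{k^*}$ & $\sigma\gamma_{k^*+1}$ & $\sigma\gamma_\infty$\\\hline
$0.25$ & $0$ & $3$ & $2.45$ & $2.33$\\
$0.6$ & $1$ & $26$ & $6.43$ & $3.5$\\
$0.75$ & $4$ & $79.8$ & $14.9$ & $5$\\
$0.9$ & $21$ & $658$ & $88.9$ & $11$
\end{tabular}
\end{center}
The constant $\bar T$ given by our proof is very large, so the windows $S$ and $H$ should not be read as practical tunings.

\section{Conclusions}

Polynomial rejection can be added to every fully actuated, bounded-degree network satisfying C1 and C2 without losing scalability, using only delayed time-stamped local measurements. When the agents know their own dynamics and the max norm is used, we found the exact worst-case trade-off between the gain and the degree exponent of the settling time. The ratio $b/a=1/2$ is critical. Above it, for suitably long delays, the settling time must grow with the degree and linear time-invariant layers fail. The exact gain in the Euclidean norm, the exact exponent in the model-free case, and the corresponding limits for short delays or time-invariant couplings remain open.

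\end{document}
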